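# The Worst-Case Performance of Generalized Extensive-Form Fictitious Play in Zero-Sum Games of Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Extensive-Form Fictitious Play (GXFP) searches for an equilibrium by counting how often each action has been the locally best decision. We determine its worst-case performance on two-player, zero-sum games of perfect information with $m$ decision nodes and payoffs in $[0,1]$. The number of iterations needed to guarantee any fixed exploitability in $(0,1)$ is $\exp((\pi^2/6+o(1))\,m/\ln m)$, and the lower bound holds even when only one player has decisions to make. If every action must be played with probability at least $\epsilon$, the best exponent $c$ in an exploitability bound $\mathrm{poly}(m)\,n^{-c}$ after $n$ iterations is asymptotic to $(6/\pi^2)\,\epsilon\ln(1/\epsilon)$ as $\epsilon\to0$. By contrast, counting backward-induction best responses in the unperturbed game gives exploitability at most $m/n$.

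## 1 Introduction

Large extensive-form games are usually solved by iterative methods that store one distribution over actions at each information set. The usefulness of such a method depends on both the cost and the number of its iterations. For Counter-Factual Regret Minimization (CFR), both are under control. In a two-player, zero-sum game with perfect recall, $m$ information sets, at most $A$ actions at each, and payoffs in $[0,1]$, its average strategy has total exploitability at most $m\sqrt{A/n}$ after $n$ iterations (Zinkevich et al., 2008).

The older method of Fictitious Play (FP) averages best responses (Brown, 1951; Robinson, 1951). Heinrich, Lanctot and Silver (2015) carry it out with behavior strategies in an algorithm known as XFP. Schulze (2023) proposes a simpler alternative, Generalized Extensive-Form Fictitious Play (GXFP):

$$b_{n+1}=(1-\alpha_{n+1})\,b_n+\alpha_{n+1}\,d_n. \tag{1}$$

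Here $d_n$ selects a *best decision* at each information set, meaning an action that is optimal if all other play follows $b_n$. With his weights $\alpha_n=1/n$, the algorithm only has to count best decisions. On a poker benchmark he finds that it performs about as well as CFR and XFP, that it is more accurate with best decisions than with best responses, and that it speeds up when every action is given a minimum probability. He also gives an argument for convergence, without a rate. We do not use that argument, but ask what quantitative guarantee the algorithm can have.

In a matrix game GXFP is the same as FP, so it inherits the lower bounds of Brandt, Fischer and Harrenstein (2013), Daskalakis and Pan (2014), and Abernethy, Lazarsfeld and Wibisono (2026). These rely on simultaneous moves and say nothing about the effect of making decisions locally. To isolate that effect, we consider games of perfect information. Hendon, Jacobsen and Sloth (1996) studied essentially the best-decision and best-response versions of (1), and proved convergence for generic games of this kind. Xu (2016) proves convergence results for continuous-time best-response dynamics. To our knowledge, the dependence of the number of iterations on the size of the game has not been determined.

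In this paper we show that, for two-player, zero-sum games of perfect information with $m$ decision nodes and payoffs in $[0,1]$, the worst-case number of iterations that counting best decisions needs for a fixed exploitability $\eta\in(0,1)$ is

$$N=\exp\left(\Big(\frac{\pi^2}{6}+o(1)\Big)\frac{m}{\ln m}\right). \tag{2}$$

Thus no polynomial guarantee like that of CFR is possible. The upper bound allows chance moves, any number of actions, any initial strategy and any tie-breaking. The lower bound comes from a player who holds the winning hand and only has to call $m$ bets.

We also give sharp results, on the same class of games, for three modifications that Schulze discusses. For nonincreasing weights $\alpha_n=o(1/\ln n)$ with a divergent sum, (2) survives with a change of clock. A small minimum probability $\epsilon$ makes the dependence on $m$ polynomial, but only with a convergence exponent of about $(6/\pi^2)\,\epsilon\ln(1/\epsilon)$. Counting best responses in place of best decisions reduces (2) to $\lceil m/\eta\rceil$, so the worst-case ranking of these two versions is the opposite of the one seen on the benchmark.

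With a single player, (1) is the conservative policy iteration update of Kakade and Langford (2002). Bhandari and Russo (2021) show that with weight $\alpha$ and discount factor $\gamma$ it contracts the error by $1-\alpha(1-\gamma)$. Long chains of decisions are a standard source of hard examples in that literature. In particular, Li et al. (2021) obtain a lower bound for softmax policy gradients by following crossing times from one state to the next, and our lower bound is of this type. Weights $1/n$ are also known to slow Q-learning badly over long horizons (Even-Dar & Mansour, 2003). Our main new tool is a bound on the total delay that one abandoned action can cause. It holds with two opposing players, where values need not improve monotonically, and it gives the exact constant in (2).

Section 2 describes the algorithms, and section 3 proves the upper bounds. In section 4, we introduce the benchmark game and prove the lower bound. Section 5 combines these results and compares the algorithms, and the final section summarizes.

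## 2 Algorithms

From now on, a *game* is a finite two-player, zero-sum game of perfect information, possibly with chance nodes. It has at most $m$ decision nodes, and player 1's payoffs lie in $[0,1]$. Action $a\in A(x)$ leads from node $x$ to node $xa$. We write $V(x;b)$ for player 1's expected payoff when play starts at $x$ and follows the behavior strategies $b=(b^1,b^2)$, and we put $V_n(x)=V(x;b_n)$.

In the *perturbed game*, strategies must satisfy $b(x,a)\ge\epsilon$, where $0\le\epsilon<1/|A(x)|$ at every decision node. Such a strategy can be written as

$$b(x,a)=\epsilon+(1-|A(x)|\epsilon)\,\hat b(x,a),$$

where $\hat b(x,\cdot)$ is a probability distribution. The unperturbed game is the case $\epsilon=0$. Optimizing over the permitted strategies, we define

$$\overline V_n(x)=\max_{b^1}V(x;b^1,b_n^2),\qquad \underline V_n(x)=\min_{b^2}V(x;b^1_n,b^2).$$

The *total exploitability* $v_n$ is the value of $\overline V_n-\underline V_n$ at the root.

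We apply (1) at all nodes simultaneously for $n\ge1$, starting from an arbitrary $b_1$. The weights always satisfy $1>\alpha_2\ge\alpha_3\ge\dots>0$ and $\sum\alpha_n=\infty$. Put

$$S_n=\prod_{k=2}^n(1-\alpha_k)^{-1},\qquad \tau_n=\ln S_n,$$

and let $w_0=1$ and $w_k=S_{k+1}-S_k=\alpha_{k+1}S_{k+1}$ for $k\ge1$. Then

$$S_n\hat b_n=\hat b_1+\sum_{k=1}^{n-1}w_k\,\hat d_k. \tag{3}$$

We say that $a$ is *chosen* at node $x$ in iteration $n$ if $\hat d_n(x,a)>0$. The *counting weights* $\alpha_n=1/n$ give $S_n=n$ and $w_k=1$.

### 2.1 Best decisions

With best decisions, player 1 chooses only actions that maximize $V_n(xa)$, and player 2 only actions that minimize it. Ties may be broken or mixed in any way. The rule is applied at every decision node, whether or not current play reaches it.

When the algorithm is implemented purely by counting, $b_1$ is itself a best decision against an initial guess $b_0$. By a *uniform start* we mean that either $b_1$ or this $b_0$ is uniform at every node.

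### 2.2 Best responses

With best responses, $d_n$ is computed by backward induction against the opponent's current strategy. At each of their nodes, player 1 chooses only actions that maximize $\overline V_n(xa)$, and player 2 only actions that minimize $\underline V_n(xa)$. The update is still (1), without the reach probabilities used in XFP.

## 3 Convergence Rates of Generalized Extensive-Form Fictitious Play

We first describe how a decaying error is slowed when a node abandons an action. We then show that the errors made with best decisions are bounded by sequences of this kind. Finally, we treat best responses.

The constant in (2) comes from the decreasing function $\phi(y)=-\ln(1-e^{-y})$, for which

$$\int_0^\infty\phi(y)\,dy=\sum_{i\ge1}\frac1{i^2}=\frac{\pi^2}{6}\equiv\zeta .$$

**Definition 1.** For a positive integer $T$, let

$$p_T(n)=\begin{cases}1,& n<T,\\ 1-S_{T+1}/S_{n+1},& n\ge T.\end{cases}$$

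For a finite list $\mathcal T$ of positive integers, with repetitions allowed, let $p_{\mathcal T}=\prod_{T\in\mathcal T}p_T$. A nonnegative sequence $H$ is *delayed by* $\mathcal T$ if $H(1)=1$ and

$$H(n+1)\le\big(1-\alpha_{n+1}\,p_{\mathcal T}(n)\big)H(n)\qquad\text{for all }n\ge1.$$

For example, $1/S_n$ is delayed by the empty list. Given a finite set $\mathcal E$ of positive integers, let $t(k)$ be its smallest element that is at least $k$, with $t(k)=\infty$ if there is none. We will need the linear, order-preserving averaging operator

$$(M_{\mathcal E}H)(n)=\frac1{S_n}\sum_{k=0}^{n-1}w_k\,H\big(\min\{n,t(k)\}\big).$$

Note that $M_{\mathcal E}H\ge H$ whenever $H$ is nonincreasing.

**Theorem 1.** *Let $H$ be delayed by a list $\mathcal T$ of length $s$.*

*(i) The sequence $M_{\mathcal E}H$ is delayed by the list obtained by appending $\mathcal E$ to $\mathcal T$.*

*(ii) If $s<m<n$ and $L=\sum_{k=m+1}^n\alpha_k$, then $H(n)\le\exp(-Le^{-\zeta s/L})$.*

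*Proof.* (i) Put $G=M_{\mathcal E}H$, so that $G(1)=1$ and $G\ge H$. Fix $n$, and let $\mu S_{n+1}$ be the total weight $w_k$ of the indices $0\le k\le n$ with $t(k)>n$. If $T$ is the largest element of $\mathcal E$ with $T\le n$, these indices are $T+1,\dots,n$, and $\mu=p_T(n)$. If there is no such element, then $\mu=1$. In both cases $p_{\mathcal E}(n)\le\mu\le1$. The definition of $G$ gives

$$S_{n+1}G(n+1)=S_nG(n)+w_nH(n)-\mu S_{n+1}\big(H(n)-H(n+1)\big).$$

Dividing by $S_{n+1}$ and rearranging,

$$\begin{aligned}G(n)-G(n+1)&=\alpha_{n+1}\big(G(n)-H(n)\big)+\mu\big(H(n)-H(n+1)\big)\\ &\ge\alpha_{n+1}\big(G(n)-H(n)\big)+\alpha_{n+1}\,\mu\, p_{\mathcal T}(n)H(n)\\ &\ge\alpha_{n+1}\,p_{\mathcal E}(n)\,p_{\mathcal T}(n)\,G(n).\end{aligned}$$

(ii) Let $Z$ be the set of $k\in\{1,\dots,n-1\}$ that do not occur in $\mathcal T$, and let $L'=\sum_{k\in Z}\alpha_{k+1}$. At most $m-1$ indices are omitted and the weights are nonincreasing, so $L'\ge L$. Since $\alpha_{k+1}\le\tau_{k+1}-\tau_k$ and $\phi$ is decreasing, every $T\in\mathcal T$ satisfies

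$$-\sum_{k\in Z}\alpha_{k+1}\ln p_T(k)\le\sum_{k>T}(\tau_{k+1}-\tau_k)\,\phi(\tau_{k+1}-\tau_{T+1})\le\zeta .$$

Summing over $\mathcal T$ and applying Jensen's inequality with the weights $\alpha_{k+1}/L'$ gives

$$\sum_{k\in Z}\alpha_{k+1}\,p_{\mathcal T}(k)\ge L'e^{-\zeta s/L'}\ge Le^{-\zeta s/L}.$$

The result follows because $H(n)\le\exp\big(-\sum_{k=1}^{n-1}\alpha_{k+1}p_{\mathcal T}(k)\big)$. ∎

A node may switch among its actions many times. The next proof avoids counting these switches by following the range of all future values at each node. Only the last use of an action then matters.

**Theorem 2.** *Let $n>m$ and $L=\sum_{k=m+1}^n\alpha_k$. In every game, for every initial strategy and every tie-breaking rule, GXFP with best decisions satisfies*

$$v_n\le m^2\max_{0\le s<m}\,(1-\epsilon)^s\exp\big(-Le^{-\zeta s/L}\big). \tag{4}$$

*Proof.* Call two actions $a,a'$ at a decision node $x$ *equivalent* if $V_n(xa)=V_n(xa')$ for all $n$. Let $T_a$ be the last iteration in which $a$ or an equivalent action is chosen, with $T_a=0$ if this never happens and $T_a=\infty$ if it happens infinitely often. Let $\mathcal E_x$ be the set of finite, positive values of $T_a$, which we call the *exit times* of $x$. Some action has $T_a=\infty$, so $|\mathcal E_x|\le|A(x)|-1$.

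We begin by bounding the total number of exit times. An action followed by no decision node has a constant value. Among such actions, only those with the best constant can be chosen, and these are equivalent. Hence $|\mathcal E_x|$ is at most the number of actions $a$ for which the subtree at $xa$ contains a decision node. To each such pair $(x,a)$, assign a highest decision node of that subtree. Different pairs receive different nodes, and a highest decision node of the whole game is never assigned. Therefore

$$\sum_x|\mathcal E_x|\le m-1. \tag{5}$$

For any node $x$, let $J_x(n)$ be the smallest closed interval containing $V_k(x)$ for all $k\ge n$. Write $|J|$ for the length of an interval, and put $F_x(n)=\sum_a|J_{xa}(n)|$. This sequence is nonincreasing. We have $|J_x|=0$ at a leaf and $|J_x|\le F_x$ at a chance node.

Now fix a decision node $x$ with $r$ actions, and let $K(n)$ be the union of the intervals $J_{xa}(n)$ with $T_a\ge n$. If $T_a,T_{a'}\ge n$, then $V_k(xa)-V_k(xa')$ is nonnegative for some $k\ge n$ and nonpositive for some $k\ge n$, so $J_{xa}(n)$ and $J_{xa'}(n)$ intersect. It follows that $K(n)$ is a nonempty interval, with

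$$K(n+1)\subseteq K(n)\subseteq[0,1],\qquad |K(n)|\le F_x(n).$$

Define $t(k)$ using $\mathcal E_x$. An action $a$ chosen in iteration $k$ has $T_a\ge t(k)$, and so $V_n(xa)\in K(\min\{n,t(k)\})$. By (3), the average $\hat V_n=\sum_a\hat b_n(x,a)V_n(xa)$ lies in the weighted Minkowski average

$$R(n)=\frac1{S_n}\Big([0,1]+\sum_{k=1}^{n-1}w_k\,K\big(\min\{n,t(k)\}\big)\Big).$$

Every interval in this average contains $K(n)$, so $K(n)\subseteq R(n)$. Consequently

$$R(n+1)\subseteq(1-\alpha_{n+1})R(n)+\alpha_{n+1}K(n)\subseteq R(n).$$

Thus $R(n)$ contains $\hat V_k$ for every $k\ge n$. It also contains $V_n(xa)$ for every action $a$ chosen in iteration $n$. Its length is at most $1/S_n+(M_{\mathcal E_x}F_x)(n)$.

Let

$$\rho_n(x)=\Big|\sum_a\big(d_n(x,a)-b_n(x,a)\big)V_n(xa)\Big|$$

be the gain from making a best decision at $x$. We have shown that $\rho_n(x)\le(1-r\epsilon)|R(n)|$. Since $V_k(x)=\epsilon\sum_aV_k(xa)+(1-r\epsilon)\hat V_k$, we also have $|J_x(n)|\le\epsilon F_x(n)+(1-r\epsilon)|R(n)|$. Using $F_x\le M_{\mathcal E_x}F_x$ and $1-(r-1)\epsilon\le(1-\epsilon)^{|\mathcal E_x|}$, we obtain, for all $n\ge1$,

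$$\max\{|J_x(n)|,\rho_n(x)\}\le\frac1{S_n}+(1-\epsilon)^{|\mathcal E_x|}\,(M_{\mathcal E_x}F_x)(n). \tag{6}$$

Apply (6) and Theorem 1(i) inductively, starting from the leaves. This bounds the right side of (6) by a sum with one term for each decision node $z$ in the subtree at $x$. The term for $z$ has the form $(1-\epsilon)^sH(n)$, where $H$ is delayed by the $s$ exit times of the decision nodes on the path from $x$ to $z$, excluding $z$. By (5), $s<m$. Theorem 1(ii) now shows that $\rho_n(x)$ is at most $m$ times the maximum in (4).

Finally, let $\Delta(x)=\overline V_n(x)-V_n(x)$. This vanishes at the leaves. It is at most $\rho_n(x)+\max_a\Delta(xa)$ at player 1's nodes, and at most $\max_a\Delta(xa)$ at the other interior nodes. Its value at the root is therefore at most the sum of $\rho_n$ over player 1's nodes. The same argument for player 2 gives $v_n\le\sum_x\rho_n(x)$, and (4) follows. ∎

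With counting weights we have $L\ge\ln\frac{n+1}{m+1}$. Since $Le^{-\zeta s/L}\ge L-\zeta s$, Theorem 2 gives $v_n=O(1/n)$ in each fixed game, without any assumption of genericity. The constant obtained in this way is exponential in $m$. With best responses, the constant is $m$ itself.

**Theorem 3.** *In every unperturbed game, for every initial strategy and every tie-breaking rule, GXFP with best responses and counting weights satisfies $v_n\le m/n$ for all $n\ge1$.*

*Proof.* Let $m_x$ be the number of decision nodes in the subtree at $x$. We show by induction from the leaves that

$$0\le\overline V_k(x)-\underline V_l(x)\le\frac{m_x}{\min\{k,l\}}\qquad\text{for all }k,l\ge1. \tag{7}$$

The first inequality holds because $V(x;b^1_l,b^2_k)$ lies between the two values. The second is immediate at a leaf and follows by averaging at a chance node. By symmetry between the players, it remains to consider a node $x$ of player 1.

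Put $n=\min\{k,l\}$, and choose $a^*$ with $\overline V_k(x)=\overline V_k(xa^*)$. The difference in (7) equals

$$\sum_a\frac{b_1(x,a)+C_a}{l}\,D_a,\qquad C_a=\sum_{i=1}^{l-1}d_i(x,a),\qquad D_a=\overline V_k(xa^*)-\underline V_l(xa)\le1.$$

By induction, $D_{a^*}\le m_{xa^*}/n$. Suppose that $a\ne a^*$ and $C_a>0$, and let $T$ be the last iteration before $l$ in which $a$ was chosen. Then $C_a\le T$ and $\overline V_T(xa)\ge\overline V_T(xa^*)\ge\underline V_l(xa^*)$. Hence

$$D_a\le D_{a^*}+\overline V_T(xa)-\underline V_l(xa)\le\frac{m_{xa^*}}n+\frac{m_{xa}}T .$$

Since $\sum_aC_a<l$, the difference in (7) is at most

$$\frac1l+\frac{m_{xa^*}}n+\sum_{a\ne a^*}\frac{m_{xa}}l\le\frac{m_x}n .$$

Taking $k=l$ at the root completes the proof. ∎

## 4 Benchmark Game

In Schulze's benchmark, each player makes at most two decisions in a hand. The worst case for GXFP occurs when one player makes many decisions in succession. We first describe a poker situation of this kind, and then generalize its payoffs to cover other accuracies and perturbed games.

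### 4.1 The calling game

Player 1 holds the winning hand and knows it. The pot starts at one unit, and player 2, who has no choices, bets one unit in each of $m$ rounds. In each round player 1 either *folds* or *calls*. After $m$ calls there is a showdown.

Number the nodes backward, so that the root is node $m$ and the showdown is node $0$. Folding at node $j$ is worse than reaching the showdown by $2m+1-j$ units. After rescaling to $[0,1]$, the showdown pays $1$ and folding at node $j$ pays $1-g_j$, where

$$g_j=\frac{2m+1-j}{2m}. \tag{8}$$

Calling throughout is optimal. However, folding now is a little better than calling now and folding later. The best decision is therefore to fold until the later nodes offer a sufficient chance of reaching the showdown. Each of these folds remains in the average and holds up the earlier nodes in turn.

### 4.2 The general benchmark game

We keep the same tree. Fix $0<\delta<1$, a perturbation $0\le\epsilon<1/2$, and positive numbers $g_j$ with

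$$g_1\le1,\qquad g_j\le(1-\delta)\,g_{j-1}\quad(2\le j\le m).$$

Define $W_0=1$ and $W_j=W_{j-1}-\epsilon(1-\epsilon)^{j-1}g_j$. The showdown pays $1$, and folding at node $j$ pays $W_{j-1}-(1-\epsilon)^{j-1}g_j$. By induction $W_j\ge(1-\epsilon)^j$, so all payoffs lie in $[0,1]$. Backward induction shows that $W_j$ is the optimal payoff from node $j$ in the perturbed game. The calling game is the case (8), with $\epsilon=0$ and $\delta=1/(2m)$.

We use the rescaled fold probabilities and shortfalls

$$f_n(j)=\frac{b_n(j,\text{fold})-\epsilon}{1-\epsilon},\qquad X_n(j)=\frac{W_j-V_n(j)}{(1-\epsilon)^j}.$$

Substituting the payoffs gives

$$X_n(0)=0,\qquad X_n(j)=f_n(j)\,g_j+\big(1-f_n(j)\big)X_n(j-1),\qquad v_n=(1-\epsilon)^mX_n(m).$$

Folding is the unique best decision at node $j$ exactly when $X_n(j-1)>g_j$. For $j\ge2$ the recursion gives $X_n(j-1)\ge g_{j-1}\big(1-\prod_{i=1}^{j-1}(1-f_n(i))\big)$. Folding is therefore the unique best decision whenever

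$$\prod_{i=1}^{j-1}\big(1-f_n(i)\big)<\delta. \tag{9}$$

If folding is best at the root, then $X_n(m)\ge g_m$, and so

$$v_n\ge(1-\epsilon)^m g_m. \tag{10}$$

The update (1) averages $f_n(j)$ with a nonnegative number, so $S_nf_n(j)$ is nondecreasing in $n$. When folding is the unique best decision, that number is $\bar\kappa=(1-2\epsilon)/(1-\epsilon)$.

**Theorem 4.** *Consider GXFP with best decisions in the benchmark game. Let $0<\kappa\le\bar\kappa$, $0<q<1$ and an integer $h\ge1$ satisfy*

$$\prod_{i=1}^h(1-\kappa q^i)<\delta. \tag{11}$$

*Suppose that $f_{n_0}(j)\ge\kappa$ for all $j>j_0$, where $j_0\ge0$. Then, at each node $j>j_0$, folding is the unique best decision in every iteration $n\ge n_0$ with*

$$S_n\le u_j\equiv S_{n_0}\,q^{\,j_0+h+1-j}.$$

*Proof.* We first observe that if the conclusion holds at a node $j>j_0$, then

$$f_n(j)\ge\kappa\min\{1,u_j/S_n\}\qquad\text{for all }n\ge n_0. \tag{12}$$

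Indeed, let $n'\ge n_0$ be the first iteration with $S_{n'}>u_j$. Only folds are chosen in iterations $n_0,\dots,n'-1$, so $f_n(j)\ge\kappa$ for $n_0\le n\le n'$. For larger $n$ we have $S_nf_n(j)\ge\kappa S_{n'}>\kappa u_j$.

We now use induction on $j$. For $j\le j_0+h$ there is nothing to prove, since $u_j<S_{n_0}$. Suppose that $j>j_0+h$, $n\ge n_0$ and $S_n\le u_j$. For $1\le i\le h$ we have $u_{j-i}=q^iu_j\ge q^iS_n$, so (12) gives $f_n(j-i)\ge\kappa q^i$. Then (11) implies (9). ∎

The delay per node is largest when $\kappa$ is close to one. We therefore apply Theorem 4 twice, using the first application to drive the fold probabilities close to one.

**Theorem 5.** *For every $\theta\in(0,1)$ there is a $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $0\le\epsilon\le\delta_0$ and $\ell=\ln(1/\delta)$. In any benchmark game with these parameters, GXFP with best decisions from a uniform start satisfies $v_n\ge(1-\epsilon)^mg_m$ whenever*

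$$\tau_n\le(1-\theta)\,\frac{\zeta}{\ell}\,\big(m-2\ell^4\big).$$

*The number $\delta_0$ does not depend on $m$, the weights or the tie-breaking rule.*

*Proof.* Put $h=\lceil\ell^2\rceil$. Take $\delta_0$ small enough that $\epsilon\le1/4$, $(5/6)^h<\delta$ and $h^2+3h+1\le2\ell^4$. We may assume that $m\ge2\ell^4$, since $\tau_n\ge0$.

The uniform strategy has rescaled fold probability $\bar\kappa/2\ge1/3$ at every node. By (9), a best decision against it folds at every node $j>h$. Either kind of uniform start therefore has $f_1(j)\ge1/3$ for $j>h$.

Apply Theorem 4 with $n_0=1$, $j_0=h$, $\kappa=1/3$ and $q=2^{-1/h}$. Each factor in (11) is at most $5/6$, so (11) holds. Every node $j>h^2+2h$, including the root, therefore folds as long as $S_n\le2^h$. If $n_1$ is the first iteration with $S_{n_1}>2^h$, these nodes have $f_{n_1}(j)\ge(1-2^{-h})\bar\kappa$ by (3).

For the second application, take

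$$n_0=n_1,\qquad j_0=h^2+2h,\qquad \kappa=(1-2^{-h})\bar\kappa,\qquad q=e^{-\lambda},\qquad \lambda=(1-\theta)\zeta/\ell .$$

Since $\phi$ is decreasing,

$$-\ln\prod_{i=1}^h(1-\kappa q^i)=\sum_{i=1}^h\phi(i\lambda-\ln\kappa)\ge\frac1\lambda\int_{\lambda-\ln\kappa}^{(h+1)\lambda-\ln\kappa}\phi(y)\,dy .$$

As $\delta_0\to0$, the limits of integration tend to $0$ and $\infty$, uniformly over the permitted $\delta$ and $\epsilon$. For small $\delta_0$ the integral thus exceeds $(1-\theta)\zeta$. The right side then exceeds $\ell$, and (11) holds.

The root consequently folds in every iteration $n\ge n_1$ with $\tau_n\le\tau_{n_1}+\lambda(m-h^2-3h-1)$. It also folds for $n<n_1$, and the result follows from (10). ∎

Only one player has decisions in these games, so the same lower bound holds if the players are updated alternately.

## 5 Worst-case performance

Fix the weights, and consider best decisions in unperturbed games. Let $N(m,\eta)$ be the smallest $N$ such that $v_n\le\eta$ for all $n\ge N$, in every game with at most $m$ decision nodes, for every initial strategy and tie-breaking rule.

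**Theorem 6.** *Suppose that the weights satisfy $\alpha_n=o(1/\ln n)$, in addition to the conditions of section 2. Let $m\to\infty$, with $\eta=\eta(m)\in(0,1)$ bounded away from $1$ and $\ln(1/\eta)=o(m)$. Then*

$$\tau_{N(m,\eta)}=\Big(\frac{\pi^2}6+o(1)\Big)\frac m\Lambda,\qquad \Lambda=\ln\frac{m}{\ln(1/\eta)} .$$

*Proof.* The assumptions give $\Lambda\to\infty$ and $\Lambda\le\ln m+O(1)$. Fix $\theta\in(0,1)$.

For the lower bound, take the benchmark game with $\epsilon=0$, $g_j=\eta^{(j-1)/m}$ and $\delta=1-\eta^{1/m}$. Then $g_m>\eta$, $\ell=\Lambda+o(1)$ and $\ell^4=o(m)$. By Theorem 5, a uniform start has $v_n>\eta$ in every iteration with $\tau_n\le(1-\theta-o(1))\zeta m/\Lambda$.

For the upper bound, suppose that $\tau_n\ge(1+2\theta)\zeta m/\Lambda$. The assumption on the weights gives $\tau_m=o(m/\ln m)=o(m/\Lambda)$, so $n>m$ once $m$ is large. Since $\alpha\ge-(1-\alpha)\ln(1-\alpha)$, the sum $L$ in Theorem 2 satisfies

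$$L\ge(1-\alpha_{m+1})(\tau_n-\tau_m)\ge(1+\theta)\zeta m/\Lambda$$

for large $m$. Hence

$$Le^{-\zeta m/L}\ge\frac m\Lambda\,e^{-\Lambda/(1+\theta)} .$$

The ratio of the right side to $\ln(1/\eta)=me^{-\Lambda}$ tends to infinity because $\Lambda\to\infty$. Its ratio to $\ln m$ tends to infinity because $\Lambda\le\ln m+O(1)$. It therefore eventually exceeds $\ln(m^2/\eta)$, and (4) gives $v_n\le\eta$. The increments of $\tau_n$ are bounded, so $\tau_{N(m,\eta)}\le(1+2\theta)\zeta m/\Lambda+O(1)$. As $\theta$ was arbitrary, the result follows. ∎

For fixed $\eta$ and counting weights, this is (2). Weights $\alpha_n\sim c/n$ only divide the exponent in (2) by $c$, so the number of iterations remains superpolynomial. The more slowly decaying weights $\alpha_n=n^{-\beta}$, with $0<\beta<1$, give

$$N(m,\eta)\sim\Big((1-\beta)\frac{\pi^2}{6}\frac m{\ln m}\Big)^{1/(1-\beta)} .$$

We next keep the counting weights and perturb the game. For fixed $0<\epsilon<1/2$, let $c(\epsilon)$ be the supremum of the exponents $c\ge0$ for which there is a polynomial $Q$ with $v_n\le Q(m)\,n^{-c}$. The bound is required for all $m$ and $n$, and for every run with best decisions in every $\epsilon$-perturbed game.

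**Theorem 7.** *With counting weights, $c(\epsilon)=(6/\pi^2+o(1))\,\epsilon\ln(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* Put $c_0=(\epsilon/\zeta)\ln(e\zeta/\epsilon)$. The tangent to $e^{-y}$ at $y=\ln(\zeta/\epsilon)$ gives $e^{-y}\ge c_0-\epsilon y/\zeta$. Taking $y=\zeta s/L$ shows that $\epsilon s+Le^{-\zeta s/L}\ge c_0L$. Theorem 2 then yields

$$v_n\le m^2\Big(\frac{m+1}{n+1}\Big)^{c_0}.$$

This also holds for $n\le m$, because $v_n\le1$. Thus $c(\epsilon)\ge c_0$.

Conversely, fix $\theta\in(0,1)$ and a sufficiently small $\epsilon$. Take the benchmark game with $\delta=\epsilon/\ln(1/\epsilon)$ and $g_j=(1-\delta)^{j-1}$. By Theorem 5, a uniform start has

$$v_n\ge\big((1-\epsilon)(1-\delta)\big)^m\qquad\text{at}\qquad n=\Big\lfloor\exp\big((1-\theta)\zeta(m-2\ell^4)/\ell\big)\Big\rfloor$$

for all large $m$. Taking logarithms in $v_n\le Q(m)n^{-c}$ and letting $m\to\infty$ gives

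$$c(\epsilon)\le\frac{-\ell\,\ln\big((1-\epsilon)(1-\delta)\big)}{(1-\theta)\zeta}.$$

As $\epsilon\to0$, the right side is asymptotic to $\epsilon\ln(1/\epsilon)/((1-\theta)\zeta)$. Since $\theta$ was arbitrary, the result follows. ∎

The constant in Theorem 3 is also optimal. Use the same tree, with every fold paying $0$ and the showdown paying $1$, and let $b_1$ fold everywhere. Every best response calls everywhere, so $v_n=1-(1-1/n)^m$ and $nv_n\to m$.

The gap between the algorithms is already large at a modest size. Consider the calling game (8) with $m=600$, which is the number of information sets in Schulze's benchmark. Use counting weights, and let $b_1$ be a best decision against the uniform strategy. Since $2^{-11}<\delta=1/1200$, condition (9) shows that $b_1$ folds at every node $j>11$. We also have

$$\prod_{i=1}^{20}\big(1-(5/6)^i\big)<0.00082<\delta .$$

Theorem 4 therefore applies with $n_0=1$, $j_0=11$, $\kappa=1$, $q=5/6$ and $h=20$. It shows that $b_n$ folds the winning hand to the first bet, with probability one, for all $n\le(6/5)^{568}$, a number greater than $10^{44}$.

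The table lists the resulting bounds on the number of iterations needed to reach exploitability $0.1$ in this game. The entry for XFP holds because it is realization equivalent to FP and every best response calls throughout, so that $v_n\le1/n$. The entry for CFR uses the bound quoted in the introduction.

| Algorithm | Iterations |
|---|---|
| XFP | at most $10$ |
| GXFP with best responses | at most $6000$ |
| CFR | at most $7.2\times10^7$ |
| GXFP with best decisions | more than $10^{44}$ |

## 6 Summary

We have found the worst-case performance of GXFP on two-player, zero-sum games of perfect information with payoffs in $[0,1]$. Counting best decisions always drives the exploitability to zero in these games, but guaranteeing a fixed accuracy takes $\exp((\pi^2/6+o(1))\,m/\ln m)$ iterations. A single chain of call-or-fold decisions attains this bound. To leading order in the exponent, branching, chance moves and an active opponent make it no worse.

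The lower bounds carry over to any class of games that contains these examples, while the upper bounds make no claim about games of imperfect information. The examples are deep, so they do not conflict with the good performance observed on shallow poker trees. On deep trees of perfect information, the delay can be made polynomial by using weights $n^{-\beta}$ with $0<\beta<1$, or by imposing a fixed perturbation. Counting best responses keeps the integer arithmetic of GXFP and guarantees exploitability at most $m/n$.
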